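# On Calibrating Conditional Independence Tests Without Accurate Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation makes a test of unconditional independence valid for every statistic, however its kernel was chosen. He et al. (2025) observed that kernel tests of conditional independence (CI) lack such a calibration: regression errors inflate the Type-I error, and kernel selection seeks those errors out. We show that the estimation part of the regression error can be removed from the null distribution.

Our method edits a small fraction of the observations so that the sample follows the fitted model rather than the true one. It is a form of stochastic gradient descent whose stationary state is Gaussian and independent of all its past outputs. For a well-conditioned linear model of dimension $D$, a burn-in of order $D\log^2 n$ calibrates every statistic on $n$ test points, up to approximation error. Using the fitted model directly requires more than $nD$ training points. When the edited fraction vanishes, the kernel test has the local power of its oracle version.

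A doubly robust variant permits arbitrary selection of the conditioning kernel whenever the smoothnesses of the two regressions sum to more than half the dimension. Lower bounds match both results at the level of exponents.

## 1 Introduction

Testing whether $A\perp B\mid C$ is a basic step in causal discovery, variable selection and fairness auditing. For continuous $C$, a test that is valid under every null has no power (Shah and Peters, 2020). Practical methods, such as the Kernel-based Conditional Independence (KCI) test of Zhang et al. (2011), therefore assume that $A$ and $B$ can be regressed on $C$.

He et al. (2025) trace the failures of KCI to the errors of these regressions. Their bounds require the resulting bias to be $o(1/n)$, so the regressions must improve as the test sample grows. They also show that power depends on selecting the kernel on $C$, and that the selected kernel tends to pick up regression error. In unconditional testing, permutation makes such selection harmless. Is there a conditional counterpart that tolerates imperfect regressions?

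Three existing approaches allow general statistics.

- The conditional randomization test (CRT) of Candès et al. (2018) resamples $A$ from a model of $A\mid C$. Its worst-case excess Type-I error is governed by the total variation distance between the true and modelled laws of all $n$ labels (Berrett et al., 2020). Fitting $D$ parameters on $m$ points thus requires $m\gg nD$.
- Co-sufficient sampling and its approximations (Barber and Janson, 2022; Bhaduri et al., 2025) condition on a nearly sufficient statistic in a parametric likelihood.
- Local permutation (Kim et al., 2022; Chen et al., 2026) has an error bound of order $\sqrt n h^2$ for bins of width $h$. If typical bins hold two or more points, this vanishes only for $\dim C\le3$, however smooth the problem is.

Guarantees based on the product of the two regression errors are asymptotic and concern particular statistics (Shah and Peters, 2020; Niu et al., 2024; Ai and Niu, 2026). The sequential kernel test of He and Sutherland (2026) also needs accurate embeddings.

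We leave the fitted model as it is and change the data. Section 2 gives a one-pass algorithm that does so, building on the Gaussian fixed point walk of Liu et al. (2022). Section 3 shows that its output follows the fitted model in total variation, with a bound that involves only approximation error. The dimension can be as large as $n/\mathrm{polylog}(n)$, and no local power need be lost.

Section 4 treats the setting in which He et al. study kernel selection, where only the two conditional means are modelled. Section 5 proves the lower bounds. Proofs are in the appendices, and Appendix F credits the techniques we use.

## 2 Repairing a Sample

**Setting.** We observe $N=m+n\ge3$ independent copies of $(A,B,C)$, taking values in standard Borel spaces. The first $m$ form a burn-in, and $\mathcal I=\{m+1,\dots,N\}$ is the test set. We call the $A_i$ *labels* and $(C_1,\dots,C_N)$ the *design*.

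A *working model* is a family $Q_c$ of distributions for $A$. It may have been fitted to separate data by any method, and we treat it as fixed. Write the true law of $A\mid C=c$ as
$$P_c=(1+r(\cdot,c))\,Q_c .$$
For functions of $(a,c)$, let $\|g\|^2=\mathbb E\int g(a,C)^2\,Q_C(da)$. The Euclidean norm is $|\cdot|$.

Each label will be kept with probability $\kappa\in(0,1)$. Put $b=\min(1-\kappa,1/3)$ and assume
$$\kappa\,|r|\le b/2. \tag{R1}$$
This asks for no convergence rate. A working density with $|r|\le0.05$ lets us keep 90% of the labels. If we know only that $|r|\le K$ for some $K\ge1$, we can take $\kappa=1/(6K)$.

**Features.** The error $r$ is modelled by a feature map $\psi(a,c)\in\mathbb R^D$ satisfying, for some $\lambda>0$,
$$|\psi|\le1,\qquad \int\psi(a,c)\,Q_c(da)=0,\qquad \Sigma:=\mathbb E\int\psi\psi^\top dQ_C\succeq\lambda I. \tag{R2}$$
Bounded orthonormal systems have $\lambda\asymp1/D$ after scaling. So do piecewise polynomials, when the densities involved are bounded above and below. The *approximation error* is
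$$\mathrm{app}=\min_\beta\|r-\langle\beta,\psi\rangle\|.$$
Suppose the true conditional density lies in the span of functions $\Phi_j$, and $q$ is the working density. Then $r$ lies in the span of the centered functions $\Phi_j/q$. With these features $\mathrm{app}=0$, however inaccurate $q$ is.

Let $W=\sup_c\mathbb E\sup_a|\langle G,\psi(a,c)\rangle|$, where $G\sim\mathcal N(0,I)$. If $A$ takes $k$ values, then $W^2\le2\log(2k)$. We choose a step size $\eta$ and a burn-in with
$$\eta\le\frac{b^2}{400\,(W^2+\log N)},\qquad m\ge\frac{5\log N}{\eta\lambda}. \tag{R3}$$

**The algorithm.** Draw $\theta_1\sim\mathcal N(0,\eta I)$. For $i=1,\dots,N$:

1. Let $z_i=\langle\theta_i,\psi(\cdot,C_i)\rangle$. Let $v_i$ be its projection in $L^2(Q_{C_i})$ onto the convex set $\{v:|v|\le b,\ \int v\,dQ_{C_i}=0\}$.
2. With probability $\kappa$, set $\tilde A_i=A_i$. Otherwise draw $\tilde A_i$ from $\big(1-\frac{v_i}{1-\kappa}\big)Q_{C_i}$.
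3. Draw $E_i\sim\mathrm{Exp}(1)$ and set
$$\theta_{i+1}=\theta_i+\eta E_i\,\psi(\tilde A_i,C_i)-\mathbf 1\{i\le m\}\,\eta\int(z_i-v_i)\,\psi(\cdot,C_i)\,dQ_{C_i}.$$

The output is $(\tilde A_i)_{i\in\mathcal I}$. We call the last term of step 3 the *correction*. It is zero unless the projection is active.

**Why exponential steps?** Given the design and the past of the algorithm, $\tilde A_i$ has $Q_{C_i}$-density
$$w_i=1+\kappa r-v_i\in[1/2,\,3/2]. \tag{1}$$
Suppose that $\kappa r=\langle\beta,\psi\rangle$, and ignore the projection. Then $w_i=1-\langle\theta_i-\beta,\psi\rangle$.

If $\theta_i-\beta\sim\mathcal N(0,\eta I)$, then $\tilde A_i$ has law $Q_{C_i}$, and observing it tilts the Gaussian by a linear factor. The exponential step undoes exactly that tilt. The new error is again Gaussian, and it is independent of $\tilde A_i$. Thus the error never tends to zero, but the outputs carry no trace of it.

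## 3 Type-I Error Without Estimation Error

Let $T$ be any function of the repaired labels and of $(B_i,C_i)_{i\le N}$. It may select kernels or train networks. It may not use the original labels or the internal variables of the algorithm. Recompute it on $M$ independent sets of labels drawn from $\bigotimes_{i\in\mathcal I}Q_{C_i}$, obtaining $T_1,\dots,T_M$, and set
$$\hat p=\frac{1+\#\{j:T_j\ge T\}}{M+1}.$$

**Theorem 3.1.** *Assume (R1)–(R3) and $A\perp B\mid C$. The joint law of $(\tilde A_i)_{i\in\mathcal I}$ and $(B_i,C_i)_{i\le N}$ is within total variation distance*
$$\varepsilon=\sqrt{2n}\;\mathrm{app}+3N^{-2}$$
*of the law in which, given $(B_i,C_i)_{i\le N}$, the $\tilde A_i$ are independent with laws $Q_{C_i}$. In particular, $\Pr(\hat p\le\alpha)\le\alpha+\varepsilon$ for every $T$, $M$ and $\alpha$.*

The proof is in Appendices A and B. Nothing is assumed about $B\mid C$.

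**Relationship to model-X.** Theorem 3.1 produces the model-X assumption instead of requiring it. Any guarantee for testing $A\perp B\mid C$ with a known law of $A\mid C$ holds on the repaired sample, up to $\varepsilon$.

Take $b$ constant, $\lambda\asymp1/D$, $W^2\lesssim\log N$ and $\mathrm{app}=0$. Then $m\asymp D\log^2N$ gives an excess Type-I error of at most $3N^{-2}$. The burn-in can be a vanishing fraction of the sample whenever $D=o(N/\log^2N)$.

**Power.** Take kernels $k_A,k_B$ and a finite family $\mathcal K$ of kernels on $C$. All are bounded by one and have separable feature spaces, with feature maps $\phi_A,\phi_B,\phi_k$. Consider
$$T=\max_{k\in\mathcal K}\Big\|\frac1{\sqrt n}\sum_{i\in\mathcal I}\big(\phi_A(a_i)-\mu(C_i)\big)\otimes\big(\phi_B(B_i)-\mu'(C_i)\big)\otimes\phi_k(C_i)\Big\|.$$
Here $T^2/n$ is the V-statistic form of KCI, maximized over the conditioning kernel.

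The *oracle test* uses the original labels and the true conditional mean embeddings $\mu_{A|C},\mu_{B|C}$, and resamples from $P_c$. The *repaired test* uses $\tilde A_i$, the embedding of $Q_c$ and a fixed estimate $\hat\mu_{B|C}$, and resamples from $Q_c$.

**Theorem 3.2.** *Fix $M$ and a null distribution under which, for each $k$, the oracle summand is not almost surely zero. Let $n\to\infty$ under (R1)–(R3), with*
$$\kappa\to1,\qquad\varepsilon\to0,\qquad\mathbb E\|\hat\mu_{B|C}(C)-\mu_{B|C}(C)\|^2\to0.$$
*The two tests can be coupled so that their p-values are equal with probability tending to one. This holds under the null and under every contiguous sequence of alternatives.*

The three limits may be arbitrarily slow. Both theorems apply to nonparametric models with no auxiliary data.

**Corollary 3.3.** *Let $C\in[0,1]^d$ have a density bounded above and below. Let $A$ take values in $[0,1]^{d_A}$, or in a finite set with $d_A=0$. Suppose its conditional density is bounded below and lies in a Hölder ball of order $s>(d+d_A)/2$. Then $O(N/\log N)$ observations suffice for the working model and the burn-in, with $\kappa=1-1/\log N$. The excess Type-I error tends to zero uniformly over these nulls and over all statistics.*

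## 4 Selecting a Conditioning Kernel with Two Rough Regressions

Now suppose that only conditional means are modelled. Let $A,B\in[-1,1]$. Bounded transformations of general variables are included, since they preserve the null. Write
$$f_A=\mathbb E[A\mid C],\qquad f_B=\mathbb E[B\mid C],\qquad\gamma=\mathrm{Cov}(A,B\mid C).$$
With linear kernels on $A$ and $B$, the population statistic is $\mathrm{KCI}_k=\|\mathbb E[\gamma(C)\phi_k(C)]\|^2$.

**Residual signs.** Take feature maps $\psi_A(c),\psi_B(c)$ of norm at most one, with second moment matrices at least $\lambda I$.

Round $A_i$ to a random sign with mean $A_i$. Repair these signs with $Q_c$ uniform on $\{\pm1\}$, $\kappa=1/6$ and $\psi(a,c)=a\psi_A(c)$. Conditions (R1) and (R2) then hold automatically, and we assume (R3) with $W$ replaced by its upper bound $1$. Call the outputs $S_i^A$, and obtain $S_i^B$ in the same way with independent randomness. Finally, set
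$$Z_i=\nu_iS_i^AS_i^B\quad(i\in\mathcal I),$$
where the $\nu_i$ are independent $\mathrm{Bernoulli}(1/8)$ variables.

Let $u_A,u_B$ be the residuals of the $L^2(P_C)$ projections of $f_A,f_B$ onto their features. Fix $p,q\in(2,\infty)$ with $1/p+1/q=1/2$, and put
$$\epsilon_A=N^{1/p}\|u_A\|_{L^p},\qquad\epsilon_B=N^{1/q}\|u_B\|_{L^q},\qquad\epsilon_0=\epsilon_A^p+\epsilon_B^q+1/N.$$
In the next theorem and its proof, $K$ denotes constants depending only on $p$.

**Theorem 4.1.**

*(i) If $A\perp B\mid C$, the joint law of $Z$ and the design is within total variation distance $K(\epsilon_A\epsilon_B+\epsilon_0)$ of a law in which the $Z_i$ are i.i.d., symmetric and independent of the design. Sign flipping therefore calibrates every statistic of $Z$ and the design, up to this error.*

*(ii) Let $m\le n$, and let $\mathcal K$ be a finite family of kernels bounded by one. Calibrate $\max_{k\in\mathcal K}\|\sum_{i\in\mathcal I}Z_i\phi_k(C_i)\|$ by its sign-flip distribution at level $\alpha$. For $t\ge1$, the test has power at least $1-t^{-2}-K\epsilon_0$ whenever*
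$$\max_{k\in\mathcal K}\sqrt{\mathrm{KCI}_k}\ \ge\ Kt\left(\sqrt{\frac{\log(2|\mathcal K|/\alpha)}{n}}+\eta\,\|\gamma\|_{L^2}\right).$$

The proof is in Appendix D. Sign flipping is the Rademacher wild bootstrap. The kernel may be selected on a separate part of $Z$, or on all of $Z$ if the selection is repeated for each flip.

Since $\eta\to0$, the last term in (ii) is negligible for $\gamma=t_n\gamma_0$, provided some kernel in $\mathcal K$ detects $\gamma_0$. When $\epsilon_0\to0$, all such alternatives with $t_n\gg n^{-1/2}$ are detected.

**Corollary 4.2.** *Let $C\in[0,1]^d$ have a density bounded above and below. Let $f_A,f_B$ lie in Hölder balls of orders $s_A,s_B>0$. If $s_A+s_B>d/2$, the features and exponents can be chosen so that $\epsilon_A,\epsilon_B\to0$ uniformly.*

When $s_A=s_B=s$, the usual condition on the product of two estimation errors requires $s>d/2$. Corollary 4.2 requires $s>d/4$. This threshold is known from root-$n$ estimation of the single number $\mathbb E\gamma(C)$ (Robins et al., 2008, 2009). Here it is enough to determine the joint null law of all $n$ variables $Z_i$.

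## 5 What Cannot Be Repaired

Our algorithm removes errors in up to $N/\mathrm{polylog}(N)$ directions. No procedure can remove much more than $N$.

Let $A\in\{\pm1\}$ have conditional mean $f(C)$. A *$\kappa$-repair* is any randomized map from $(A_i,C_i)_{i\le N}$ to signs $(\tilde A_i)_{i\in\mathcal I}$ such that
$$\mathbb E[\tilde A_iA_i\mid C_1,\dots,C_N]\ge\kappa\quad\text{for all }i\in\mathcal I,\text{ when }f=0.$$
Its *error* at $f$ is the total variation distance from the law of $(\tilde A_i,C_i)_{i\in\mathcal I}$ to the law with independent fair signs.

The uniform target is no real restriction. Labels with any known means become fair if each is replaced, with probability one half, by a sign with the opposite mean.

**Theorem 5.1.** *Let $m\le n$, $0<s\le\kappa/4$ and $D\ge16N/\kappa^2$. Let $e_1,\dots,e_D$ be orthonormal in $L^2(P_C)$, with $|e_j|\le\sqrt N$. Every $\kappa$-repair has error at least $c(s\kappa)^6$ at $f=0$ or at some $f=se_j/\sqrt N$. Here $c>0$ is an absolute constant.*

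**Corollary 5.2.** *Let $(e_j)$ be a uniformly bounded orthonormal sequence, and let*
$$\mathcal F=\Big\{f=\sum_j\beta_je_j:\ \sum_jj^{2a}\beta_j^2\le1,\ |f|\le1\Big\}.$$
*There are $\kappa$-repairs, with $\kappa>0$ fixed and $m\le n$, whose error tends to zero uniformly over $\mathcal F$ if and only if $a>1/2$.*

Easy regression does not imply repairability. Theorem 5.1 covers linear models with a single nonzero coefficient among $D\ge16N/\kappa^2$ candidates.

The threshold of Corollary 4.2 is also sharp, even for a fixed kernel. The following uses the construction of Robins et al. (2009).

**Proposition 5.3.** *If $s_A+s_B<d/2$, the model of Corollary 4.2 contains sets of alternatives with $\mathbb E\gamma(C)\asymp\|\gamma\|_{L^2}\gg N^{-1/2}$ against which every test of uniform level $\alpha+o(1)$ has worst-case power at most $\alpha+o(1)$.*

## 6 Discussion

He et al. (2025) identified regression error as the obstacle to calibrating CI tests. We have separated that error into two parts. The part inside a linear space of nearly $N$ dimensions can be made invisible to every statistic at once. Only the remainder affects the level, and by Shah and Peters (2020) some assumption on it is unavoidable.

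The results have limits. The tests are randomized, and Theorem 3.1 needs a bounded likelihood ratio. Theorem 4.1 loses a large constant factor in power. The upper and lower bounds on the dimension differ by logarithms, and the case $s_A+s_B=d/2$ remains open. We have not optimized the constants or evaluated the method empirically.

## A The Ideal Run

The *ideal run* is the algorithm with $z_i$ replaced by
$$z_i'=\kappa r(\cdot,C_i)+\langle\theta_i',\psi(\cdot,C_i)\rangle.$$
Primes denote its variables. Define
$$F_i=E_i'+\frac{|\theta_i'|^2-|\theta_{i+1}'|^2}{2\eta},\qquad\mathcal E=\Big\{\sup_a|\langle\theta_i',\psi(a,C_i)\rangle|\le b/4\text{ for all }i\le N\Big\}.$$

**Lemma A.1.** *Condition on any design, and apply the correction at any fixed set of steps. The law of $(\tilde A_i',F_i)_{i\le N}$ is within total variation distance $2N^{-2}$ of $\bigotimes_i\big(Q_{C_i}\otimes\mathrm{Exp}(1)\big)$. Moreover, $\Pr(\mathcal E^c)\le3/N$.*

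*Proof.* Let $\varphi$ be the $\mathcal N(0,\eta I)$ density, and fix $x\in\mathbb R^D$. For $e\in\mathbb R^D$ and $t>0$, put
$$e^+=e+\eta tx,\qquad F=t+\frac{|e|^2-|e^+|^2}{2\eta}.$$
We claim that for every bounded measurable $g$,
$$\iint g(e^+,F)\,(1-\langle e,x\rangle)\,\varphi(e)\exp(-t)\,dt\,de=\iint g(e^+,s)\,\varphi(e^+)\exp(-s)\,ds\,de^+, \tag{2}$$
where $t$ and $s$ range over $(0,\infty)$.

Change variables from $e$ to $e^+$. By the definition of $F$, we have $\varphi(e)\exp(-t)=\varphi(e^+)\exp(-F)$. With $e^+$ held fixed,
$$F=t(1-\langle e^+,x\rangle)+\tfrac12\eta t^2|x|^2,\qquad\frac{dF}{dt}=1-\langle e,x\rangle.$$
This function of $t$ is piecewise monotone, starts at $0$ and tends to $\infty$. The signed substitution $s=F(t)$ gives (2).

Now start step $i$ from $\theta_i'=e\sim\varphi$. Call $e$ *regular* if $\sup_a|\langle e,\psi(a,C_i)\rangle|\le b/4$. By (R3), $b/(4\sqrt\eta)\ge W+\sqrt{12\log N}$. Gaussian concentration therefore shows that $e$ is irregular with probability $\omega\le N^{-6}$.

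For regular $e$, (R1) gives $v_i'=z_i'$. The correction vanishes, and $w_i'=1-\langle e,\psi\rangle$.

Consider the signed transition that uses this density, with no correction, for every $e$. Apply (2) with $x=\psi(a,C_i)$ and integrate over $Q_{C_i}(da)$. Under the signed transition, $(\tilde A_i',F_i,\theta_{i+1}')$ has exactly the law $Q_{C_i}\otimes\mathrm{Exp}(1)\otimes\varphi$.

The true and signed transitions differ only for irregular $e$. By Cauchy–Schwarz, the resulting laws are within total variation distance
$$\tfrac12\big(2\omega+\sqrt{\eta\omega}\big)\le2N^{-3}.$$
Markov kernels contract total variation. By induction, $\big((\tilde A_j',F_j)_{j\le i},\theta_{i+1}'\big)$ is within $2iN^{-3}$ of the product law. A union bound then gives $\Pr(\mathcal E^c)\le N(N^{-6}+2N^{-2})\le3/N$. ∎

## B Coupling the Real and Ideal Runs

**Lemma B.1.** *Let $w,w'\in[1/2,3/2]$ be probability densities with respect to $Q$, and let $\ell=2|w-w'|$. There is a coupling of $(X,E)\sim wQ\otimes\mathrm{Exp}(1)$ and $(X',E')\sim w'Q\otimes\mathrm{Exp}(1)$ such that:*

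*(a) $|E\,g(X)-E'g(X')|\le\ell(X)+\ell(X')$ for every vector-valued $g$ with $|g|\le1$;*

*(b) $E'\le\ell(X')$ whenever $X\ne X'$.*

*Proof.* The point $(X,w(X)e^{-E})$ is uniform under the graph of $w$, with respect to $Q\otimes\mathrm{Lebesgue}$. The same holds for $w'$. Couple the two points maximally, and note that $|\log w-\log w'|\le\ell$.

If the points coincide, then $X=X'$ and $|E-E'|\le\ell(X)$. Otherwise each point lies above the other graph, which gives $E\le\ell(X)$ and $E'\le\ell(X')$. Both claims follow. ∎

Throughout, we couple the real and ideal runs by taking $\theta_1'=\theta_1$ and using Lemma B.1 at each step.

**Proof of Theorem 3.1.** Write $\kappa r=\langle\beta,\psi\rangle+u$, with $u$ orthogonal to the features, so that $\|u\|\le\mathrm{app}$. Put $H_i=\beta+\theta_i'-\theta_i$. Then
$$d_i:=z_i'-z_i=u+\langle H_i,\psi\rangle.$$

*Burn-in.* Let $y_i=(\theta_{i+1}-\theta_i)/\eta$, and take $i\le m$. By (1), the mean of $y_i$ given the past and $C_i$ is $\int(\kappa r-z_i)\psi\,dQ_{C_i}$. The same holds with primes. Averaging over $C_i$ gives
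$$\mathbb E[y_i-y_i'\mid\text{past}]=\Sigma H_i.$$

Both $z\mapsto v$ and $z\mapsto z-v$ are nonexpansive in $L^2(Q_{C_i})$. By Lemma B.1(a), the difference of the exponential steps has conditional second moment at most
$$2\int\ell^2\,(w_i+w_i')\,dQ_{C_i}\le24\int d_i^2\,dQ_{C_i}.$$
The difference of the correction integrals has squared norm at most $\int d_i^2\,dQ_{C_i}$. With $s_i=\mathbb E[H_i^\top\Sigma H_i]$, we therefore have
$$H_{i+1}=(I-\eta\Sigma)H_i+\eta\xi_i,\qquad\mathbb E|\xi_i|^2\le36\,(s_i+\|u\|^2),$$
where the $\xi_i$ are martingale differences.

Let $\varrho=1-\eta\lambda\ge1/2$. Since $x(1-x)^k\le1/(k+1)$ on $[0,1]$, we have $\|\eta\Sigma(I-\eta\Sigma)^{2k}\|_{\rm op}\le\varrho^k/(k+1)$. Unrolling the recursion gives
$$s_{i+1}\le\varrho^{2i}s_1+36\eta\sum_{j\le i}\frac{\varrho^{\,i-j}}{i-j+1}\,(s_j+\|u\|^2).$$
By (R3), $36\eta(1+\log N)\le1/4$. Induction then yields $s_i\le2\varrho^{\,i-1}s_1+\|u\|^2$ for $i\le m+1$. As $s_1\le\|\kappa r\|^2\le1/36$ and $\varrho^m\le N^{-5}$,
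$$\mathbb E\|u+\langle H_{m+1},\psi\rangle\|^2\le2\|u\|^2+N^{-5}. \tag{3}$$

*Test phase.* Condition on the burn-in of both runs, and compare the two laws of $(C_i,\tilde A_i,E_i)_{i\in\mathcal I}$. There is now no correction. Along a common trajectory, the two states therefore differ by a constant vector, so $H_i=H_{m+1}$.

Using $\mathrm{KL}(w\,\|\,w')\le\int(w-w')^2/w'\le2\int(w-w')^2$ and the chain rule, the divergence between the two laws is at most $2n\|u+\langle H_{m+1},\psi\rangle\|^2$.

Apply Pinsker's inequality, average over the burn-in, and use (3). Jointly with the design, the real and ideal outputs are within total variation distance $\sqrt{2n}\,\|u\|+N^{-2}$. Lemma A.1 adds $2N^{-2}$.

Under the null, the $B_i$ are independent of the labels and of the algorithm given the design. Adjoining them does not increase the distance. Under the limiting product law, $T,T_1,\dots,T_M$ are exchangeable, which gives the claim about $\hat p$. ∎

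## C Oracle Power and Smooth Densities

**Proof of Theorem 3.2.** Work under the null, with $n$ large enough that $b=1-\kappa$. Let $\mu_Q(c)$ be the embedding of $Q_c$, and let $\Delta=\hat\mu_{B|C}-\mu_{B|C}$. For each $k$, the repaired sum minus the oracle sum equals
$$\begin{aligned}&n^{-1/2}\sum_i\big[\phi_A(\tilde A_i)-\phi_A(A_i)+(\mu_{A|C}-\mu_Q)(C_i)\big]\otimes\big[\phi_B(B_i)-\mu_{B|C}(C_i)\big]\otimes\phi_k(C_i)\\&\qquad-n^{-1/2}\sum_i\big[\phi_A(\tilde A_i)-\mu_Q(C_i)\big]\otimes\Delta(C_i)\otimes\phi_k(C_i).\end{aligned}$$

Given the design and both sets of labels, the terms of the first sum are independent and centered. Each label changes with probability at most $b$, and $\|\mu_{A|C}-\mu_Q\|\le\sup|r|\le b$. So the first line has second moment at most $8b+2b^2$.

Under the product law of Theorem 3.1, the second line has second moment at most $\mathbb E\|\Delta(C)\|^2$. Since $\varepsilon\to0$, the two statistics differ by $o_P(1)$.

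Couple each resampled label from $P_{C_i}$ maximally with its counterpart from $Q_{C_i}$. The same argument then applies to each of the $M$ resamples.

The $M+1$ oracle sums are mutually uncorrelated. By the Hilbert space central limit theorem, they converge, jointly over $k$, to $M+1$ independent Gaussian elements. The norm of a nonzero centered Gaussian element has no atoms, so the limiting statistics have no ties. The ranks in the two tests thus agree with probability tending to one.

The coupling is a Markov kernel applied to the data, so contiguity transfers this conclusion to the alternatives. ∎

**Proof of Corollary 3.3.** Let $d'=d+d_A$. From $N/\log N$ separate points, fit a conditional histogram on dyadic cubes of side $\asymp N^{-1/(2d')}$. Bernstein's inequality and the Hölder condition give $\sup|r|\le N^{-c}$ for some $c>0$, with probability tending to one uniformly. Then (R1) holds for large $N$.

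Refine the partition to $J\asymp N/\log^6N$ dyadic cubes. Let $\mathcal V$ be the space of piecewise polynomials of degree at most $s$. The centering map $g\mapsto g-\int g\,dQ_c$ sends $\mathcal V$ into itself, contracts $\|\cdot\|$ and fixes $r$.

Let $\psi$ be a Lebesgue-orthonormal basis of its image, divided by a sufficiently large constant times $\sqrt J$. For finite label sets, use counting measure in $a$. Then (R2) holds with $\lambda\asymp1/J$, and Taylor expansion on each cube gives $\mathrm{app}\lesssim J^{-s/d'}$.

A polynomial of bounded degree on a cube is controlled by its values at boundedly many points, so $W^2\lesssim\log N$. Thus (R3) holds with $\eta\asymp\log^{-3}N$ and $m\asymp N/\log N$. Finally, $\sqrt N\,\mathrm{app}\to0$ because $s>d'/2$. ∎

## D Products of Residual Signs

We first study one variable and omit its subscript. Functions of $c$ are identified with their vectors of values on the design, and $\psi_i=\psi(C_i)$.

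The functions $z_i,v_i$ are now multiples of $a$, and we identify them with their coefficients. Thus $z_i=\langle\theta_i,\psi_i\rangle$, and $v_i$ is $z_i$ clipped to $[-1/3,1/3]$. We analyze the runs that apply the correction at *every* step:
$$\theta_{i+1}=\theta_i+\eta y_i\psi_i,\qquad y_i=E_iS_i-(z_i-v_i).$$
This agrees with the algorithm as long as $|z_i|\le1/3$ on $\mathcal I$.

### D.1 The residual matrix

Let $\Psi$ have rows $\psi_i^\top$. Let $L$ be the strictly lower triangular part of $\Psi\Psi^\top$, and let $R=(I+\eta L)^{-1}$. The vector $Rx$ lists the prediction errors of online least-squares gradient descent on the labels $x$. With $G_i=I-\eta\psi_i\psi_i^\top$, this gives
$$R_{ij}=-\eta\,\psi_i^\top G_{i-1}\cdots G_{j+1}\psi_j\quad(j<i),\qquad(R\Psi\beta)_i=\psi_i^\top G_{i-1}\cdots G_1\beta. \tag{4}$$
Since $R^{-1}+R^{-\top}\succeq(2-\eta)I+\eta\Psi\Psi^\top$, we have
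$$\|R\|_{\rm op}^2\le(1-\eta/2)^{-2}\le1+2\eta,\qquad\eta R\Psi\Psi^\top R^\top\preceq R+R^\top\preceq3I. \tag{5}$$

Let $\Gamma_{ij}=R_{ij}^2\mathbf 1\{j<i\}$. As $R$ has unit diagonal, all row and column sums of $\Gamma$ are at most $2\eta$. So $\Gamma$ has norm at most $2\eta$ on every $\ell_t$, $t\ge1$.

Write $f=\langle\beta,\psi\rangle+u$ with $\mathbb E[u(C)\psi(C)]=0$. For fixed $i$, (4) shows that the terms $R_{ij}u(C_j)$, for $j=i-1,\dots,1$, are martingale differences in reverse time. Burkholder's inequality gives
$$\mathbb E\|(R-I)u\|_p^p\le K\,\mathbb E\|\Gamma u^2\|_{p/2}^{p/2},$$
where squares of vectors are taken entrywise. Hence
$$\mathbb E\|Ru\|_p^p\le KN\|u\|_{L^p}^p. \tag{6}$$

### D.2 Where the two runs disagree

Fix the design, and let $d_i=z_i'-z_i$. By Lemma B.1(a), $y_i-y_i'=d_i+\xi_i$, where
$$\xi_i=E_iS_i-E_i'S_i'-(v_i'-v_i)$$
are martingale differences with $|\xi_i|\le5|d_i|$. Since $d=\kappa f-\eta L(d+\xi)$, we obtain
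$$d=\kappa Rf+(R-I)\xi.$$

Put $\tau=200\log N$, so that $2\tau\eta\le1/2$ by (R3). Define $\delta\ge0$, a function of the design alone, by the triangular system
$$\delta^2=2\kappa^2(Rf)^2+\tau\Gamma\delta^2.$$
By Azuma's inequality,
$$\Big|\sum_{j<i}R_{ij}\,\xi_j\mathbf 1\{|d_j|\le\delta_j\}\Big|^2\le\frac\tau2(\Gamma\delta^2)_i$$
except with probability $2N^{-2}$. A union bound and induction on $i$ give
$$\Pr\big(|d_i|\le\delta_i\text{ for all }i\big)\ge1-2/N. \tag{7}$$

We now bound $\delta$ on $\mathcal I$. Let $g=(I-\tau\Gamma)^{-1}(R\Psi\beta)^2$. The matrix $(I-\tau\Gamma)^{-1}$ is nonnegative and has norm at most $2$ on $\ell_{p/2}$. Since $\delta^2\le g+(I-\tau\Gamma)^{-1}(Ru)^2$,
$$\|\delta_{\mathcal I}\|_p\le\Big(\sum_{i\in\mathcal I}g_i\Big)^{1/2}+2\|Ru\|_p. \tag{8}$$

By (4), $g_i=\psi_i^\top V_i\psi_i$, where
$$V_1=\beta\beta^\top,\qquad V_{i+1}=G_iV_iG_i+\tau\eta^2g_i\psi_i\psi_i^\top.$$
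As $(1+\tau)\eta\le1$, we have $\operatorname{tr}V_{i+1}\le\operatorname{tr}V_i-\eta g_i$. The matrix $V_i$ depends only on $C_1,\dots,C_{i-1}$, so $\mathbb Eg_i\ge\lambda\,\mathbb E\operatorname{tr}V_i$. Also $|\beta|^2\le1/\lambda\le N$. For $i\in\mathcal I$, it follows that
$$\mathbb Eg_i\le\mathbb E\operatorname{tr}V_i\le e^{-\eta\lambda m}|\beta|^2\le N^{-4}.$$

We may assume $N\ge24$, since otherwise the theorem holds by enlarging $K$. Call a design *good* if $\sum_{\mathcal I}g_i\le N^{-2}$ and $\|Ru\|_p\le1/48$ for $A$, and likewise for $B$ with exponent $q$. By (6) and Markov's inequality, a design is good with probability at least $1-K\epsilon_0$. On good designs, (8) gives $\|\delta_{\mathcal I}\|_p\le1/12$.

Fix a good design, and suppose that $\mathcal E$ and the event in (7) both hold. For $i\in\mathcal I$,
$$|z_i|\le\tfrac16+\tfrac1{12}+\delta_i\le\tfrac13, \tag{9}$$
so the run agrees with the algorithm. Moreover,
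$$F_i\le E_i'\big(1+|\langle\theta_i',\psi_i\rangle|\big)\le\tfrac{13}{12}E_i'.$$
By Lemma B.1(b), $S_i\ne S_i'$ implies $E_i'\le2\delta_i$. Therefore
$$S_i\ne S_i'\ \Longrightarrow\ F_i\le3\delta_i. \tag{10}$$

### D.3 Multiplying two perturbed sign vectors

For $\pi\ge0$, call a random sign vector $X$ *$\pi$-perturbed* if it can be coupled with a uniform sign vector $X^*$ so that they agree outside a random set. The set must be independent of $X^*$, and must contain each $i$ independently with probability at most $\pi_i/2$. On that set, $X$ may depend on everything.

**Lemma D.1.** *Let $X$ and $Y$ be independent, and respectively $\pi$- and $\pi'$-perturbed, with $\|\pi\|_p,\|\pi'\|_q\le1$. Let $\nu_i$ be independent $\mathrm{Bernoulli}(1/8)$ variables. Then $(\nu_iX_iY_i)_i$ is within total variation distance $\|\pi\|_p\|\pi'\|_q$ of $(\nu_iX_i^*)_i$.*

*Proof.* Write $X_J=\prod_{j\in J}X_j$ and $\Xi=X-X^*$. For $U\subseteq J$, let $a(U,J)=\mathbb E[\Xi_UX^*_{J\setminus U}]$. Then $\mathbb EX_J=\sum_{U\subseteq J}a(U,J)$, and $a(\emptyset,J)=0$ for $J\ne\emptyset$.

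By assumption, $|\mathbb E[\Xi_U\mid X^*]|\le\prod_{j\in U}\pi_j$. Bessel's inequality gives
$$\sum_{J\supseteq U}a(U,J)^2\le\prod_{j\in U}\pi_j^2.$$
Define $\alpha_J^p=\sum_{U\subseteq J}|a(U,J)|^p$. Since $p\ge2$,
$$\sum_{J\ne\emptyset}\alpha_J^p\le\prod_j(1+\pi_j^p)-1\le2\|\pi\|_p^p.$$
Hölder's inequality gives $|\mathbb EX_J|\le2^{|J|(1-1/p)}\alpha_J$. Define $\alpha_J'$ in the same way for $Y$, with exponent $q$.

By Parseval's identity conditional on $\nu$, the $\chi^2$ divergence between the two laws in the statement is
$$\sum_{J\ne\emptyset}8^{-|J|}(\mathbb EX_J)^2(\mathbb EY_J)^2\le\sum_{J\ne\emptyset}\alpha_J^2\alpha_J'^2\le2\|\pi\|_p^2\|\pi'\|_q^2.$$
Both inequalities use $1/p+1/q=1/2$. Finally, total variation is at most $\frac12\sqrt{\chi^2}$. ∎

### D.4 Proof of Theorem 4.1(i)

Fix a good design. By Lemma A.1, we can couple $(S',F)$ with a pair $(S^*,F^*)$ that has exactly the product law, so that they differ with probability at most $2N^{-2}$.

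For $i\in\mathcal I$, set $X_i=S_i$ if $F_i^*\le3\delta_i$, and $X_i=S_i^*$ otherwise. Then $X$ is $6\delta_{\mathcal I}$-perturbed. By (7), (9), (10) and Lemma A.1, it equals the output of the algorithm except with probability $6/N$.

Under the null, the constructions for $A$ and $B$ are independent given the design. Lemma D.1 and (8) bound the conditional total variation distance by
$$K\big(\|R_Au_A\|_p\,\|R_Bu_B\|_q+1/N\big).$$
Average over good designs using Hölder's inequality and (6), and add the probability of a bad design. ∎

### D.5 Proof of Theorem 4.1(ii)

Fix a good design, and let $\mathbf A$ be the vector of labels. Given all the data and the past of the run, $y_i$ has mean $\kappa A_i-z_i$ and variance at most $2$. Since $z=\Psi\theta_1+\eta Ly$,
$$y=R(\kappa\mathbf A-\Psi\theta_1+\zeta),$$
where the $\zeta_i$ are martingale differences given the data.

Let $S_i^\sharp=y_i-(E_i-1)S_i=S_i-(z_i-v_i)$. By (9), $S^\sharp$ equals the output on $\mathcal I$ except with probability $5/N$. With $\mathbf e=\mathbf A-f$, we can write
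$$S^\sharp=\kappa Rf+\kappa R\mathbf e+U.$$
Given the data, $U$ is centered, and by (5) its covariance is at most $KI$. The vectors $U^A$ and $U^B$ are independent given the data. Also $\kappa|(Rf)_i|\le\delta_i\le1$ on $\mathcal I$.

Let $h$ be a vector supported on $\mathcal I$, and expand $\sum_ih_iS_i^{\sharp A}S_i^{\sharp B}$. Apart from the constant, there are three kinds of terms.

- A term containing $U^A$ or $U^B$ is centered and has second moment at most $K|h|^2$. To see this, condition on the data and on the other factor, whose entries on $\mathcal I$ have bounded second moments.
- A term pairing $Rf$ with $R\mathbf e$ is centered and satisfies the same bound, by (5).
- The remaining term is $\kappa^2\mathbf e_A^\top R_A^\top\mathrm{diag}(h)R_B\mathbf e_B$. This is a bilinear form in independent, bounded, centered pairs. Its variance is at most $K\|R_A^\top\mathrm{diag}(h)R_B\|_F^2\le K|h|^2$. Its mean is $\kappa^2h^\top(R_A\circ R_B)\gamma$, where $\circ$ is the entrywise product.

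The off-diagonal part of $R_A\circ R_B$ has absolute row and column sums at most $2\eta$, by Cauchy–Schwarz. On $\mathcal I$, Hölder's inequality gives $|R_Af_A\circ R_Bf_B|\le36/144$.

The independent factors $\nu_i$ multiply the mean by $1/8$ and add a bounded diagonal term to the covariance. So $Z^\sharp_i=\nu_iS_i^{\sharp A}S_i^{\sharp B}$ satisfies, given the design,
$$\mathrm{Cov}(Z^\sharp)\preceq KI,\qquad\big|288\,\mathbb EZ^\sharp-\gamma_{\mathcal I}\big|\le1+2\eta\Big(\sum_{i\le N}\gamma(C_i)^2\Big)^{1/2}.$$
Averaging over the design and using $N\le2n$, we find that for each $k$,
$$\mathbb E\Big[\Big\|n^{-1/2}\sum_{i\in\mathcal I}Z_i^\sharp\phi_k(C_i)-\frac{\sqrt n}{288}\,\mathbb E[\gamma\phi_k]\Big\|^2\,\mathbf 1_{\rm good}\Big]\le K\big(1+n\eta^2\|\gamma\|_{L^2}^2\big).$$

By the bounded differences inequality, the sign-flip test rejects once
$$n^{-1/2}\max_k\Big\|\sum_iZ_i\phi_k(C_i)\Big\|\ge1+\sqrt{2\log(|\mathcal K|/\alpha)}.$$
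Markov's inequality, applied to the kernel with the largest $\mathrm{KCI}_k$, completes the proof. ∎

**Proof of Corollary 4.2.** Use piecewise polynomials on $J\asymp N/\log^3N$ equal cubes, with $m=\lfloor N/2\rfloor$ and $\eta\asymp1/\log N$. Then $\lambda\asymp1/J$, so (R3) holds for large $N$.

The least-squares projection acts separately on each cube and is bounded in the supremum norm. Thus $\|u_A\|_\infty\lesssim J^{-s_A/d}$ and $\|u_B\|_\infty\lesssim J^{-s_B/d}$. Take $1/p=s_A/(2s_A+2s_B)$. Then $1/p<s_A/d$ and $1/q<s_B/d$, so $\epsilon_A,\epsilon_B\to0$. ∎

## E Lower Bound Proofs

**Proof of Theorem 5.1.** Suppose the error is at most $\epsilon\le1$ at all the listed functions. Expectations are under $f=0$.

Use a Markov kernel to turn $(\tilde A_i,C_i)_{i\in\mathcal I}$ into signs $A^*$ that are exactly uniform given $(C_i)_{i\in\mathcal I}$, with $\Pr(A^*\ne\tilde A)\le\epsilon$. Define
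$$X_j=N^{-1/2}\sum_{l\le N}e_j(C_l)A_l,\qquad X_j^*=n^{-1/2}\sum_{i\in\mathcal I}e_j(C_i)A_i^*.$$
Let $T_{il}=\mathbb E[A_i^*A_l\mid\text{design}]$ and $\Lambda_{il}=D^{-1}\sum_je_j(C_i)e_j(C_l)$. Then
$$\frac1D\sum_j\mathbb E[X_j^*X_j]=\sqrt{\frac nN}\cdot\frac1n\sum_{i\in\mathcal I}\sum_l\mathbb E[T_{il}\Lambda_{il}].$$

On the diagonal, $T_{ii}\ge\kappa-2\Pr(A^*\ne\tilde A\mid\text{design})$. The average $n^{-1}\sum_i\Lambda_{ii}$ has mean $1$ and second moment at most $1+N/n\le3$. So the diagonal contributes at least $\kappa-2\sqrt{3\epsilon}$ to the average over $i$.

Off the diagonal, Bessel's inequality gives $\sum_lT_{il}^2\le1$, and $\mathbb E\Lambda_{il}^2=1/D$. These terms contribute at most $\sqrt{N/D}\le\kappa/4$ in absolute value. Since $n/N\ge1/2$, for some $j$ we have
$$\mathbb E[X_j^*X_j]\ge\kappa/2-4\sqrt\epsilon.$$

The likelihood ratio of $f=se_j/\sqrt N$ to $f=0$ is $\mathcal L=\prod_l(1+f(C_l)A_l)$. Direct computation gives
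$$\mathbb E(\mathcal L-1-sX_j)^2\le e^{s^2}-1-s^2\le s^4,\qquad\mathbb E\mathcal L^2\le e,\qquad\mathbb E\mathcal L^4\le e^7.$$
Since $X_j^*$ has mean $0$ and variance $1$, and $s\le\kappa/4$,
$$\mathbb E[\mathcal LX_j^*]\ge s\kappa/4-4\sqrt\epsilon.$$

Let $\bar{\mathcal L}=\mathbb E[\mathcal L\mid(A_i^*,C_i)_{i\in\mathcal I}]$. Under $f$, the event $A^*\ne\tilde A$ has probability at most $\sqrt{e\epsilon}$. Therefore $\mathbb E|\bar{\mathcal L}-1|\le2(\epsilon+\sqrt{e\epsilon})$. Interpolating between $L^1$ and $L^4$ gives
$$\mathbb E[\mathcal LX_j^*]=\mathbb E[(\bar{\mathcal L}-1)X_j^*]\le\|\bar{\mathcal L}-1\|_{L^2}\lesssim\epsilon^{1/6}.$$
The two bounds together give $\epsilon\gtrsim(s\kappa)^6$. ∎

**Proof of Corollary 5.2.** For $a>1/2$, apply Theorem 3.1 with $Q_c$ uniform, $\kappa=1/6$, $m=\lfloor N/2\rfloor$ and the first $D\asymp N/\log^3N$ basis functions. Then $\sqrt n\,\mathrm{app}\le\sqrt nD^{-a}\to0$.

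For $a\le1/2$, take $s=\kappa/5$ and $D=\lceil16N/\kappa^2\rceil$. For large $N$, all the functions in Theorem 5.1 belong to $\mathcal F$. ∎

**Proof of Proposition 5.3.** Assume $s_A\ge s_B$, and let $s=s_A+s_B$. Take $C$ uniform and $A,B\in\{\pm1\}$. Divide $[0,1]^d$ into $J\asymp N^{2d/(d+2s)}$ equal cubes, so that $J\gg N$. On each cube place a rescaled copy $\chi$ of a smooth bump with values in $[0,1]$, and draw an independent fair sign $\sigma$.

Let $h_A=c_NJ^{-s_A/d}$ and $h_B=c_NJ^{-s_B/d}$, with $c_N=1/\log N$. For $t\in[0,1]$, consider the conditional density
$$1+h_Ah_B\chi^2xy+\sigma\chi\,(t\,h_Ax+h_By)$$
with respect to the uniform law on $(x,y)\in\{\pm1\}^2$. At $t=1$ it factorizes, so it is a null. At $t=0$ it has $\gamma=h_Ah_B\chi^2$, and
$$h_Ah_B\asymp c_N^2N^{-2s/(d+2s)}\gg N^{-1/2}.$$
For large $N$, all regression functions lie in the Hölder balls and all densities lie in $[1/2,2]$.

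Consider a cube containing $k$ points, and let $G(t)$ be the joint density of their labels, averaged over $\sigma$. Each of the $k$ terms of $G'(t)$ is at most $h_A$ times the $\sigma$-odd part of a product of $k-1$ factors. Since $h_A\le h_B$, this gives $|G'(t)|\le k(k-1)2^kh_Ah_B$. Also $G(0)\ge2^{-k}$.

The Kullback–Leibler divergence within the cube is thus at most $k^2(k-1)^28^k(h_Ah_B)^2$. Average over $k\sim\mathrm{Bin}(N,1/J)$ and sum over cubes. The divergence between the two mixtures is
$$O\big(N^2(h_Ah_B)^2/J\big)=O(c_N^4)\to0.$$
By Pinsker's inequality, the average power of any test exceeds its level by at most $o(1)$. ∎

## F Relationship to Earlier Techniques

**Changing the data to fit a model.** Durbin (1961) turned a composite null into a simple one by replacing a sufficient statistic with a simulated value. Canonne et al. (2018) study the correction of samples so that they satisfy a property such as monotonicity. Our construction needs no sufficient statistic, preserves the pairing of most labels with $(B_i,C_i)$, and controls the joint law of all outputs.

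**Gaussian fixed points.** The idea of starting a walk from a Gaussian and preserving that law under steps in arbitrary directions comes from Liu et al. (2022), following Alweiss et al. (2021). Their walk observes its own position. Ours is centered at an unknown parameter, which it can probe only through one noisy label per step.

Exactness under unbiased gradient noise, and the energy accounting behind (2), also appear in the Zig-Zag sampler (Bierkens et al., 2019). Independence of the state from past outputs is the analogue of the theorem of Burke (1956) for queues. We know of no earlier use of these properties to calibrate a test.

**Gradient descent.** The first bound in (5) is a form of the energy bound of Hassibi et al. (1996). The burn-in recursion in Appendix B follows the usual analysis of constant-step least squares, as in Bach and Moulines (2013).
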